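# Exact Learning when Certificates Are Short

Claude

*Autonomous unpublished manuscript*

## Abstract

Guijarro, Lavín and Raghavan showed that a Boolean function with $O(\log n)$ relevant variables can be exactly learned from non-adaptive membership queries in polynomial time. We show that the $O(\log n)$ variables may change from one input to the next. After $2^{O(k)}\log n$ fixed queries to an *arbitrary* function, a deterministic algorithm running in time polynomial in $2^k$ and $n$ builds a circuit that is correct on every input with a certificate of size $k$. In particular, $\log n$-DNF $\cap$ $\log n$-CNF is exactly learnable in polynomial time from non-adaptive membership queries alone. The earlier algorithms for this class needed a computational oracle or superpolynomial time.

It follows that every function of certificate complexity $k$ has a circuit of size $2^{O(k)}$. We also answer the question, left open by the same authors, whether this class can be learned *properly* in polynomial time. Time $n^{O(\log\log n)}$ suffices, and under the Exponential Time Hypothesis time $n^{o(\log\log n)}$ does not.

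## 1 Introduction

In Angluin's model of exact learning [3], a learner must identify an unknown function by asking questions about it. One of the most restrictive versions of the model allows only membership queries, all chosen before any answer is seen.

Functions of few relevant variables can be learned in this way. Damaschke [11] and Guijarro, Lavín and Raghavan [17] showed that time polynomial in $2^k$ and $n$ suffices when at most $k$ of the $n$ variables are relevant. The latter authors also construct a minimum size decision tree for the target. Bshouty and Costa [6] reduced the number of queries to $2^{k+O(\log^2k)}\log n$.

Decision trees of depth $k$ form a larger class, which is also learnable from membership queries in time polynomial in $2^k$ and $n$. This is due to Kushilevitz and Mansour [22], with improvements in [7, 13]. Bshouty's survey [4] lists deterministic non-adaptive learning of these trees with $\mathrm{poly}(2^k,\log n)$ queries as open, although the sparse Fourier transform of Cheraghchi and Indyk [10] achieves $\mathrm{poly}(2^k,n)$. These algorithms rely on the target being a sparse polynomial.

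Here we require only that the value at each input be forced by some $k$ variables, which may depend on the input. Such a set of variables is a *certificate*. For $k=\log n$ the resulting class is $\log n$-DNF $\cap$ $\log n$-CNF, whose members need not be sparse polynomials. Bshouty et al. [5] learn it with membership queries and an NP oracle. Without an oracle, the best running time we know of from earlier methods is $n^{O(\log\log n)}$, by adaptive branching.

Our main result learns this class in polynomial time, with no oracle, no adaptivity and no randomness. The number of queries is $2^{O(k)}\log n$. This is optimal up to the constant in the exponent, since $\Omega(2^k\log n)$ queries are needed already for $k$ relevant variables, $2\le k<n/2$ (see [6]). We do not optimize the constant, and in that special case [6] asks fewer queries. Our guarantee holds input by input, with no assumption on the target as a whole. It also tolerates some wrong answers, and it extends to certificates made of parities.

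The hypothesis we output is a circuit. Decision trees cannot serve, because the class contains functions with no decision tree of polynomial size [21]. Guijarro, Lavín and Raghavan ask whether a pair of $\log n$-DNF and $\log n$-CNF formulas can be found in polynomial time. We show that under the Exponential Time Hypothesis it cannot, even for targets that have such a pair of polynomial size.

The main proof draws on several known ideas. We separate the two kinds of certificate by the positivity of Fourier coefficients, as in Delsarte's linear programming bound [12]. We solve the resulting convex problem by a perceptron iteration [23]. Driving an iteration by a search for large Fourier coefficients [14, 22] goes back to Jackson [20] and Gopalan, Kalai and Klivans [15], and Feldman [13] made such a search non-adaptive. Those iterations produce one approximation to the target, which may err on some inputs. Ours solves a separate problem for each input $x$, with signs determined by $x$, and its outcome gives $f(x)$ exactly.

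Section 2 fixes notation and describes the classes. Section 3 proves the main theorem. Section 4 gives matching upper and lower bounds for proper learning.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We assume $n\ge2$ and $1\le k\le n$. We identify $\{0,1\}^n$ with $\mathbb F_2^n$, write $|\alpha|$ for the number of ones in $\alpha$, and put $\chi_\alpha(y)=(-1)^{\alpha\cdot y}$.

A *membership query* to $f$ is an assignment $y$, and its answer is $f(y)$. A non-adaptive learner asks a list $X$ of queries fixed in advance. Lists may have repeated entries. Functions on $X$, fractions of $X$ and averages $\mathbf E_X$ all refer to positions in the list.

A *certificate* for $f$ at $x$ is a set $I\subseteq[n]$ such that $f(y)=f(x)$ whenever $y$ agrees with $x$ on $I$. A variable is *sensitive* at $x$ if flipping it changes $f(x)$. Every certificate at $x$ contains all the variables sensitive at $x$. A *parity certificate* of size $k$ at $x$ is a $k$-dimensional subspace $W\subseteq\mathbb F_2^n$ such that $f$ is constant on $x+W^\perp$. A certificate of either kind can be enlarged to any size up to $n$.

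Each of the following classes is contained in the next.

1. *$\mathcal F_{n,k}$ (few relevant variables).* These functions depend on at most $k$ variables. A minimum size decision tree for such a function can be computed from its truth-table in time $2^{O(k)}$ [17, Theorem 2].

2. *Decision trees of depth $k$.* The variables on the path followed by $x$ form a certificate at $x$. These functions have at most $4^k$ nonzero Fourier coefficients.

3. *$\mathcal C_{n,k}$ (short certificates).* These functions have a certificate of size at most $k$ at every input. Equivalently, they have both a $k$-DNF and a $k$-CNF formula. A *proper* learner must output such a pair. As in [17], the size of a pair is the maximum of $n$, the number of terms and the number of clauses. The size of a target is that of its smallest pair.

   For $k=\log n$, polynomially many membership queries suffice if computation is free [5, 18]. Every member of $\mathcal C_{n,k}$ has a decision tree of depth $k^2$ (see [9]), so [22] learns the class in time $2^{O(k^2)}n^{O(1)}$. The results of Gopalan et al. [16] on functions of low sensitivity give a non-adaptive learner with running time $n^{O(k)}$.

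   The Fourier expansion of a member can be long. Iterated majority of three, with $j$ levels, has certificates of size $k=2^j$. The absolute values of its Fourier coefficients sum to $2^{\Omega(k^{\log 3})}$, and its decision trees are at least that large [21].

We use Sudan's list decoding algorithm [25], with the root finding of [24], in the following form.

**Fact.** *Let $F$ be a finite field, $\Gamma\subseteq F\times F$ and $1\le d\le|F|$. The polynomials of degree less than $d$ whose graphs contain more than $2\sqrt{d|\Gamma|}$ points of $\Gamma$ can be listed deterministically in time polynomial in $|F|$.*

## 3 Learning with Non-Adaptive Membership Queries

**Theorem 1** *There is a list $X$ of $2^{O(k)}\log n$ assignments, depending only on $n$ and $k$, with the following property. For every $f:\{0,1\}^n\to\{0,1\}$, the answers to the membership queries on $X$ suffice to construct a circuit that agrees with $f$ at every input where $f$ has a certificate of size at most $k$. Both $X$ and the circuit are constructed deterministically in time polynomial in $2^k$ and $n$.*

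*The same holds for parity certificates, with a list of $2^{O(k)}n^2$ assignments. In both cases an arbitrary $2^{-6k-4}$ fraction of the answers may be wrong.*

We first construct $X$ and then show how to compute $f(x)$ from the answers.

### 3.1 The Queries

Let $1/\theta\ge2$ be an integer. We call a list $X$ of assignments *$(w,\theta)$-decodable* if it has two properties.

(a) $|\mathbf E_X\chi_\alpha|\le\theta$ whenever $0<|\alpha|\le2w$.

(b) Given a rational table $g:X\to[-1,1]$, a deterministic *decoder* outputs a list of vectors of weight at most $w$. This list includes every $\alpha$ with $|\alpha|\le w$ and $|\mathbf E_X[g\chi_\alpha]|\ge\theta$.

In the next two lemmas, the construction and the decoder take time polynomial in $n$, $1/\theta$ and the length of the table. The first lemma is standard. It combines the powering construction of [2] with the decoding of concatenated Reed–Solomon and Hadamard codes, as in [27].

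**Lemma 2** *There is an $(n,\theta)$-decodable list $Y$ of $O(n^2/\theta^8)$ assignments. For every $g:Y\to[-1,1]$, at most $2/\theta^2$ vectors $\alpha$ satisfy $|\mathbf E_Y[g\chi_\alpha]|\ge\theta$.*

**Proof:** Let $Q$ be the least power of two greater than $64n/\theta^4$. Let $F$ be the field with $Q$ elements, and let $\mathrm{Tr}:F\to\mathbb F_2$ be its trace. For each $(t,z)\in F^2$, put in $Y$ the assignment
$$y(t,z)=\big(\mathrm{Tr}(z),\mathrm{Tr}(zt),\dots,\mathrm{Tr}(zt^{n-1})\big).$$
With $P_\alpha(t)=\sum_i\alpha_it^{i-1}$, we have $\chi_\alpha(y(t,z))=(-1)^{\mathrm{Tr}(zP_\alpha(t))}$. Hence for $\alpha\ne0$,
$$0\le \mathbf E_Y\chi_\alpha=\Pr_t[P_\alpha(t)=0]\le n/Q\le\theta^2/2. \tag{1}$$
This gives (a).

To decode $g$, compute $\hat g_t(v)=\mathbf E_z[g(t,z)(-1)^{\mathrm{Tr}(zv)}]$ for all $t,v\in F$. Let $\Gamma$ be the set of pairs $(t,v)$ with $|\hat g_t(v)|\ge\theta/2$. By Parseval's identity, $|\Gamma|\le4Q/\theta^2$.

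Now $\mathbf E_Y[g\chi_\alpha]=\mathbf E_t\,\hat g_t(P_\alpha(t))$. If this has absolute value at least $\theta$, then the graph of $P_\alpha$ contains at least $\theta Q/2$ points of $\Gamma$. By the choice of $Q$, this exceeds $2\sqrt{n|\Gamma|}$, so the Fact finds $P_\alpha$. This gives (b).

Finally, suppose that $\ell$ distinct characters have correlation at least $\theta$ with $g$ in absolute value. Let $S$ be their sum, each taken with the sign of its correlation. By Cauchy–Schwarz and (1),
$$\ell^2\theta^2\le(\mathbf E_Y[gS])^2\le\mathbf E_Y[S^2]\le\ell+\ell^2\theta^2/2.$$
Thus $\ell\le2/\theta^2$. ■

For vectors of small weight, we reduce the dependence on $n$ by hashing the variables, a familiar device in attribute-efficient learning [1, 8].

**Lemma 3** *There is a $(k,\theta)$-decodable list $X$ of $(k/\theta)^{O(1)}\log n$ assignments.*

**Proof:** Put
$$u=8k/\theta^2,\qquad s=32u/\theta^2,\qquad \delta=\theta/(8s^2),\qquad q=4/\delta,\qquad m=\lceil q\log n\rceil.$$

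We first find a list $\mathcal H$ of $m$ maps $[n]\to[q]$ such that any two distinct indices collide under at most a $\delta$ fraction of the maps. Let $c(i,i')$ count the maps with $h(i)=h(i')$. For independent random maps,
$$\mathbf E\sum_{i<i'}2^{c(i,i')}\le n^2(1+1/q)^m\le n^2\,2^{2m/q}.$$
Fix the values $h(i)$ one at a time, never increasing the conditional expectation. That expectation is a sum of $\binom n2$ explicit products, so this takes polynomial time. At the end every pair has $c(i,i')\le2\log n+2m/q\le\delta m$.

Let $Y\subseteq\mathbb F_2^q$ be the list of Lemma 2 for $q$ variables and threshold $\theta/2$. Let $X$ consist of the assignments $(y_{h(1)},\dots,y_{h(n)})$ for $h\in\mathcal H$ and $y\in Y$. Define $h\alpha\in\mathbb F_2^q$ by $(h\alpha)_j=\sum_{i:h(i)=j}\alpha_i$. The value of $\chi_\alpha$ at position $(h,y)$ is $\chi_{h\alpha}(y)$.

If $0<|\alpha|\le2k$, then $h\alpha=0$ requires the first index in the support of $\alpha$ to collide with another. Hence $|\mathbf E_X\chi_\alpha|\le2k\delta+\theta/2\le\theta$, which is (a).

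The decoder has three steps.

1. For each $h$, use Lemma 2 to compute the set $B_h$ of all $\beta$ with $|\beta|\le k$ and $|\mathbf E_{y}[g(h,y)\chi_\beta(y)]|\ge\theta/2$. Let $U_h$ be the union of their supports. Then $|B_h|\le8/\theta^2$ and $|U_h|\le u$.
2. Let $J$ be the set of indices $i$ such that $h(i)\in U_h$ for at least a $\theta/4$ fraction of the maps.
3. For each $h$ that is injective on $J$, and each $\beta\in B_h$ supported in $h(J)$, output the unique $\alpha$ supported in $J$ with $h\alpha=\beta$. Its weight is at most $k$.

We claim that $|J|<s$. Otherwise take $s$ indices of $J$, and let $N_h$ be the number of them that $h$ sends into $U_h$. Then $\mathbf E_hN_h\ge s\theta/4$. Count the ordered pairs of these indices with the same image under $h$, including pairs of equal indices. By Cauchy–Schwarz there are at least $N_h^2/u$, so the average count is at least $s^2\theta^2/(16u)=2s$. By the choice of $\mathcal H$, the average count is at most $s+\delta s^2<2s$. This proves the claim.

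Now let $|\alpha|\le k$ and $|\mathbf E_X[g\chi_\alpha]|\ge\theta$. Then $h\alpha\in B_h$ for at least a $\theta/2$ fraction of the maps. At most a $\delta k^2\le\theta/8$ fraction fail to be injective on the support of $\alpha$. Therefore that support lies in $J$. At most a $\delta s^2=\theta/8$ fraction fail to be injective on $J$. So some $h$ is injective on $J$ and has $h\alpha\in B_h$, and step 3 outputs $\alpha$. ■

### 3.2 The Hypothesis

Consider Fourier expansions with the origin moved to $x$. The indicator of any subcube through $x$ then has nonnegative coefficients. If $f(x)=1$, a certificate gives a nonnegative combination of characters that has a large constant term and vanishes on $f^{-1}(0)$. If $f(x)=0$, no such combination is even close to vanishing there, because it has a large average on the subcube that certifies $x$. The combinations form a convex set, so we can tell the two cases apart without finding a certificate.

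**Proof of Theorem 1:** Put
$$K=2^k,\qquad L=16K^4,\qquad\theta=\frac1{LK^2}=2^{-6k-4}.$$
For ordinary certificates, let $w=k$ and take $X$ from Lemma 3. For parity certificates, let $w=n$ and take $X$ from Lemma 2. In either case $X$ is $(w,\theta)$-decodable and has the stated length.

Let $Z$ be the set of positions of $X$ where the answer was 0. For real functions $p,p'$ on $X$, write
$$\langle p,p'\rangle=\mathbf E_X[\mathbf 1_Z\,p\,p'],\qquad\|p\|^2=\langle p,p\rangle.$$
Given an input $x$, define
$$\psi_\alpha(y)=\chi_\alpha(x+y),\qquad v_\alpha=1+(K-1)\psi_\alpha.$$
Thus $|v_\alpha|\le K$ everywhere, and $v_0$ is the constant $K$. The hypothesis is evaluated at $x$ as follows.

1. Start with $p=0$.
2. Repeat $L$ times: run the decoder on $g=\mathbf 1_Z\,p/(LK)$ and add the vector $0$ to its list; choose the $\alpha$ in this list that minimizes $\langle p,v_\alpha\rangle$; replace $p$ by $p+v_\alpha$.
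3. Output 1 if $\|p\|^2\le3LK^2$, and 0 otherwise.

Throughout, $p$ is integer valued and $|p|\le LK$. So the calls to the decoder are legal, and the procedure takes time polynomial in $2^k$ and $n$. It asks no further queries. The standard simulation of algorithms by circuits, with $X$ and the answers wired in, produces a circuit for it in time polynomial in $2^k$ and $n$.

Suppose that $f$ has a certificate at $x$, enlarged to size exactly $k$. In the parity case let $W$ be the certificate. In the ordinary case let $W$ be the space of vectors supported on it. In both cases $|W|=K$ and all vectors of $W$ have weight at most $w$. The function
$$T=\frac1K\sum_{\beta\in W}\psi_\beta$$
is the indicator of $x+W^\perp$, and $f$ equals $f(x)$ on that set.

*Case $f(x)=1$.* We claim that every round chooses an $\alpha$ with $\langle p,v_\alpha\rangle\le K^2$. If $\langle p,1\rangle\le K$, then $\alpha=0$ already achieves this. So assume $\langle p,1\rangle>K$.

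From the definitions,
$$\frac1{K-1}\sum_{\beta\in W\setminus\{0\}}v_\beta=1+\sum_{\beta\in W\setminus\{0\}}\psi_\beta=KT. \tag{2}$$
The product $\mathbf 1_ZT$ is nonzero only where an answer is wrong. Hence $\langle p,KT\rangle\le LK\cdot K\cdot\theta=1$. By (2), some $\beta\in W\setminus\{0\}$ has $\langle p,v_\beta\rangle\le1$. For this $\beta$,
$$(K-1)\langle p,\psi_\beta\rangle\le1-\langle p,1\rangle<1-K,$$
and so $\langle p,\psi_\beta\rangle<-1$. Since $\psi_\beta=\pm\chi_\beta$, we get $|\mathbf E_X[g\chi_\beta]|>1/(LK)\ge\theta$. The decoder therefore lists $\beta$, and the claim follows.

Consequently each round increases $\|p\|^2$ by
$$2\langle p,v_\alpha\rangle+\|v_\alpha\|^2\le3K^2.$$
After $L$ rounds $\|p\|^2\le3LK^2$, and the output is 1.

*Case $f(x)=0$.* Let $|\alpha|\le w$. For $\beta\in W$ we have $\psi_\alpha\psi_\beta=\psi_{\alpha+\beta}$ and $|\alpha+\beta|\le2w$. The average of this product over $X$ is 1 if $\alpha=\beta$, and at least $-\theta$ otherwise, by (a). Hence
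$$\mathbf E_X[\psi_\alpha T]\ge-\theta,\qquad\mathbf E_XT\ge1/K-\theta,$$
which gives $\mathbf E_X[v_\alpha T]\ge1/K-K\theta$.

In this case $\mathbf 1_ZT$ differs from $T$ only where an answer is wrong. Therefore
$$\langle v_\alpha,T\rangle\ge\frac1K-2K\theta\ge\frac1{2K}.$$
This holds for every vector that the procedure can choose, so the final $p$ satisfies $\langle p,T\rangle\ge L/(2K)$. Since $\|T\|\le1$, Cauchy–Schwarz gives
$$\|p\|^2\ge\frac{L^2}{4K^2}=4LK^2,$$
and the output is 0. ■

Part 2 of the next corollary is the positive result of [17].

**Corollary 4**

1. *Every $f\in\mathcal C_{n,k}$ can be exactly learned, and its relevant variables found, with $2^{O(k)}\log n$ non-adaptive membership queries in deterministic time polynomial in $2^k$ and $n$. For $O(\log n)$-DNF $\cap$ $O(\log n)$-CNF, this time is polynomial in $n$.*
2. *If $f\in\mathcal F_{n,k}$, a minimum size decision tree for $f$ can be output within the same bounds.*
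3. *Every $f\in\mathcal C_{n,k}$ has a circuit of size $2^{O(k)}$.*

**Proof:** For $f\in\mathcal C_{n,k}$, the circuit of Theorem 1 is correct everywhere. By (a), a subcube with at most $2k$ fixed coordinates contains at least a $4^{-k}-\theta>0$ fraction of $X$. So $X$ meets every such subcube.

Suppose that variable $i$ is sensitive at $y$. Take certificates of size at most $k$ at $y$ and at $y$ with bit $i$ flipped. Then $i$ is sensitive at every assignment that agrees with $y$ on their union, and $X$ contains such an assignment. Evaluating the circuit on $X$ and its neighbours thus reveals the relevant variables, by the same test as in [17]. This proves part 1.

For part 2, compute the truth-table on the relevant variables from the circuit and apply [17, Theorem 2].

For part 3 we count relevant variables as Simon does [26]. By the argument above, each of them is sensitive on at least a $4^{-k}$ fraction of all inputs. At most $k$ variables are sensitive at any input, so at most $k4^k$ are relevant. Apply Theorem 1 to $f$ as a function of $k4^k$ variables. ■

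## 4 Learning with Proper Hypotheses

### 4.1 Listing the Certificates

The learned circuit can be converted to a pair of formulas by the standard bounded search tree method for hitting sets.

**Theorem 5** *The class $\mathcal C_{n,k}$ can be properly learned from the queries of Theorem 1 in deterministic time $(2k)^{O(k)}n^{O(1)}$. For $k=\log n$ this is $n^{O(\log\log n)}$.*

**Proof:** By Corollary 4 we can evaluate $f$ anywhere without further queries.

Given a partial assignment $\rho$ and a bit $b$, we can find an extension of $\rho$ with value $b$ whenever one exists. To do so, overwrite each member of $X$ with $\rho$ and evaluate $f$. If $z$ is such an extension, some member of $X$ agrees with $z$ on a certificate at $z$, and it still agrees after being overwritten.

Next we find a certificate of size at most $k$ at a given $y$. Start with $I=\emptyset$. If $I$ is not a certificate, find $z$ that agrees with $y$ on $I$ and has $f(z)\ne f(y)$. Move $z$ towards $y$ one bit at a time, for as long as some such move preserves $f(z)$. The remaining differences are all sensitive at $z$, so there are at most $k$ of them. They lie outside $I$, and every certificate at $y$ contains one. Branch on which one to add to $I$. A search to depth $k$ finds a certificate.

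To build the DNF formula, search over partial assignments $\rho$ to depth $k$, starting from the empty one. If $\rho$ has no extension with value 0, output it as a term. Otherwise find such an extension $z$ and a certificate $I$ at $z$ with $|I|\le k$. For each $i\in I$ not assigned by $\rho$, branch by setting variable $i$ to $1-z_i$.

Every output term implies $f$. Conversely, a term of at most $k$ literals that implies $f$ and extends $\rho$ must contradict $z$ on $I$, so it extends one of the branches. It therefore extends some output term. Hence the output formula equals $f$. The CNF formula is obtained by exchanging 0 and 1. Each search tree has at most $(k+1)^k$ nodes, which gives the time bound. ■

### 4.2 The Negative Result

By the sparsification lemma [19], the *Exponential Time Hypothesis* (ETH) can be stated as follows. There is a $\gamma>0$ such that no deterministic algorithm decides the satisfiability of 3-CNF formulas with at most $\nu$ variables and at most $\nu$ clauses in time $O(2^{\gamma\nu})$.

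We construct a function whose certificates are all evident, except at inputs where a certain set of variables is entirely 1. A short certificate at the all-ones input encodes a satisfying assignment.

**Lemma 6** *Let $\varphi$ be a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses. In time polynomial in $\nu$, one can construct an integer $k=O(\nu/\log\nu)$ and a circuit for a function $f$ of at most $2^k$ variables such that:*

*(i) if $\varphi$ is satisfiable, then $f$ has a $k$-DNF formula with $2^{O(k)}$ terms and a $k$-CNF formula with $2^{O(k)}$ clauses;*

*(ii) from any certificate of size at most $k$ for $f$ at the all-ones input, a satisfying assignment of $\varphi$ can be read off.*

**Proof:** Increasing $\nu$ by a factor of at most 16, assume that $\nu=D^4$ with $D=2^\lambda\ge2$. Divide the variables of $\varphi$, padded if necessary, into $m=\lceil\nu/\lambda\rceil$ groups of $\lambda$. Let the pair $(i,j)\in[m]\times[D]$ stand for the $j$th assignment to the $i$th group.

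Form a family $\mathcal S$ of subsets of $[m]\times[D]$. It contains the $m$ rows $\{i\}\times[D]$ and, for each clause, the set of pairs that make some literal of the clause true. There are at most $2D^4$ sets, each of size at most $3D$. A set of at most $m$ pairs hits every member of $\mathcal S$ exactly when it has one pair in each row and these pairs satisfy $\varphi$. Divide $\mathcal S$ into subfamilies $\mathcal S_0,\dots,\mathcal S_{D^2-1}$ of at most $2D^2$ sets each.

Put $b=3D^2+1$ and $k=Db+m$, so that $k=O(\nu/\log\nu)$. There are three kinds of variables:

- a variable $x_{ij}$ for each $(i,j)\in[m]\times[D]$;
- $Db$ variables $y$, arranged in $D$ blocks of $b$;
- $m+D^2$ variables $z$.

Their number is at most $k^2+2k\le2^k$. Let $f=G\wedge H$, where $G$ and $H$ are defined as follows.

- $G(x,y)=1$ if and only if all the $y$ variables are 1, or there is a pair $(i,j)$ such that $x_{ij}=0$ and all the $y$ variables outside block $j$ are 1.
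- $H(x,z)=1$ if and only if every set in $\mathcal S_{|z|\bmod D^2}$ contains a pair $(i,j)$ with $x_{ij}=1$.

To prove (i), we exhibit a certificate of size at most $k$ at every input.

1. Suppose $G=0$. If two blocks of $y$ contain zeros, one zero from each is a certificate. Otherwise exactly one block $j$ contains a zero, and $x_{ij}=1$ for all $i$. That zero and these $m$ variables form a certificate.

2. Suppose $H=0$. Take all of $z$ and the $x$ variables of one set in the selected subfamily on which $x$ vanishes. The size is at most $m+D^2+3D\le k$.

3. Suppose $f=1$ and some $x$ variable is 0. Then the second alternative in the definition of $G$ holds, and $1+(D-1)b$ variables force $G=1$. To force $H=1$, take all of $z$ and one true variable from each set in the selected subfamily. The total is at most
$$1+(D-1)b+(m+D^2)+2D^2=k.$$

4. Suppose $f=1$ and all the $x$ variables are 1. Then all the $y$ variables are 1. Take all of $y$, together with the $m$ variables $x_{ij}$ given by a fixed satisfying assignment of $\varphi$. This forces $G=H=1$, and the size is $k$.

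We count the partial assignments that arise. The four cases contribute at most
$$(Db)^2+Db,\qquad 2D^4\,2^{m+D^2},\qquad mD\,2^{m+D^2}(3D)^{2D^2},\qquad 1,$$
respectively. Each number is $2^{O(k)}$, because $k\ge m+3D^3$. Cases 1 and 2 give the clauses, and cases 3 and 4 give the terms.

For (ii), let $I$ be a certificate of size at most $k$ at the all-ones input, where $f=1$. Every $y$ variable is sensitive there, so $I$ contains all $Db$ of them and at most $m$ other variables. In particular, at least $D^2$ of the $z$ variables lie outside $I$. By changing only those, we can give $|z|$ any residue modulo $D^2$.

Suppose some set of $\mathcal S$ had none of its variables in $I$. We could then select its subfamily and set its variables to 0. This would make $f=0$ without changing any variable of $I$, which is impossible. So the $x$ variables in $I$, of which there are at most $m$, hit every set of $\mathcal S$. They describe a satisfying assignment. ■

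**Theorem 7** *Assume ETH. No deterministic algorithm properly learns $\log n$-DNF $\cap$ $\log n$-CNF from membership queries in time $N^{o(\log\log N)}$, where $N\ge n$ is the size of the target. This holds even for adaptive queries and targets of size $n^{O(1)}$.*

**Proof:** Suppose there is such a learner. Given $\varphi$, construct $k$ and $f$ by Lemma 6, and add irrelevant variables so that $n=2^k$. Simulate the learner for at most $2^{\gamma\nu/2}$ steps, answering its queries with the circuit for $f$. If it outputs a DNF formula, take a term satisfied by the all-ones input, and accept if that term yields a satisfying assignment as in Lemma 6(ii). In every other event, reject.

An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, then by Lemma 6(i) the function $f$ belongs to the class and has size $N=2^{O(k)}$. The learner needs
$$N^{o(\log\log N)}=2^{o(k\log k)}=2^{o(\nu)}$$
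steps, so it finishes when $\nu$ is large. Its DNF formula has a term of at most $k$ literals that is satisfied by the all-ones input. The variables of that term form a certificate there, so we accept.

The whole procedure takes time $O(2^{\gamma\nu})$, contradicting ETH. ■

The same proof excludes randomized learners under the randomized form of ETH. It uses the exact width $\log n$ in the definition of the class. We do not know whether formulas of width $O(\log n)$ can be found in time polynomial in the size of the target.
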